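# Worst-Case Limits of Pooling Design and Bias Correction in DNA Library Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** In probabilistic group testing, loopy belief propagation (BP) approximates the posterior probability that a clone is positive. Kanamori, Uehara and Jimbo proposed to reduce its bias by minimizing the largest overlap $\lambda$ of two pools and adding a correction term. We show that small overlaps rule out any useful guarantee that holds for all observations.

Take any design with $m$ pools of average size $d$, in which the clones lie in distinct sets of $k$ pools, $3\le k\le m^{o(1)}$, and $\lambda\le m^{-\varepsilon}\sqrt d$. For noiseless tests and prior probability at most $m^{-\varepsilon}$, some observation makes the bias tend to one, although BP has a unique fixed point. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time method has worst-case error bounded by a constant below $1/2$, even after unlimited preprocessing. This holds along every sequence of such designs whose sizes have at most polynomial gaps.

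The scale $\sqrt d$ is sharp, for the hardness at every fixed $k\ge3$ and for the bias at $k=3$. For any fixed noise, we also prove bias tending to one and hardness on every Steiner system with $3\le k\le m^{o(1)}$. Here the mean number of positives per pool is bounded, and $k$ is large enough for the readings of a clone to outweigh its prior.

## 1. Introduction

A group test finds a few positive items in a large collection by assaying subsets, called pools. In DNA library screening the items are clones, and a clone is positive when it carries a given DNA segment. We consider non-adaptive testing, in which all pools are fixed beforehand. The probabilistic approach ranks the clones by their marginal posterior probabilities. Knill et al. (1996) estimated these by Markov chain Monte Carlo (MCMC), and Uehara and Jimbo (2009) by loopy BP.

The output of BP differs from the posterior, and the difference is called the bias. Kanamori, Uehara and Jimbo (2010) studied it through an expansion of Ikeda et al. (2004). They proved three statements:

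- The leading term $B_{rsi}$ vanishes when the pools $r$ and $s$ share at most one clone.
- In general this term has an upper bound that grows with $|r\cap s|$.
- A balanced incomplete block design (BIBD) minimizes the largest overlap.

They recommended BIBDs together with a correction by the leading term, and left corrections of higher order as future work.

Their statements do not require the observation to be typical. We ask whether they can be extended from the leading term to the whole bias, by a better design of small overlap or by a better correction. In the regimes described in the abstract, they cannot. For noiseless tests, *every* design with overlap polynomially below $\sqrt d$ has worst-case bias tending to one, and its posterior is hard to approximate (Theorem 1). The same conclusions hold under fixed noise for a class of BIBDs that includes the Steiner systems, where every $B_{rsi}$ is zero (Theorem 2). At overlap of order $\sqrt d$ there are BIBDs whose noiseless posterior is easy to approximate (Theorem 3).

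The earlier hardness results known to us let the reduction choose the model. Dagum and Luby (1993) proved that additive error below $1/2$ is NP-hard to achieve for Bayesian networks. Bezáková et al. (2019) and Qiu and Wang (2022) proved that independent sets of hypergraphs and of linear hypergraphs, respectively, are hard to count approximately. This is noiseless group testing with a design built by the reduction. Bruck and Naor (1990) allowed preprocessing, for specially built codes.

The closest result is that of Chandrasekaran et al. (2008). They showed that inference is hard on every sequence of graphs of growing treewidth, under a hypothesis since proved by Chekuri and Chuzhoy (2016). Their reduction chooses arbitrary potentials, so it can delete and contract edges. In our setting the design, the prior and the noise are all given, and only the readings can be chosen. Large treewidth is then not sufficient, as Theorem 3 shows.

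For random designs and typical observations, Coja-Oghlan et al. (2022) gave lower bounds for detection by low-degree polynomials, and Coja-Oghlan et al. (2024) analyzed a decoder based on BP. Our results concern arbitrary designs and the worst observation.

Sections 2 and 3 describe the model and loopy BP. Section 4 states the theorems. Section 5 proves the combinatorial lemma behind the lower bounds, and Section 6 contains concluding remarks. The calculations for Theorems 1 and 2 are in the appendices.

## 2. Preliminaries of Pooling Designs

A pooling design $\mathcal G$ consists of $m$ subsets of $\{1,\dots,n\}$. The *block* of clone $i$ is $\partial i=\{r\in\mathcal G: i\in r\}$. Throughout, the blocks are distinct and have a common size $k\ge3$. We put
$$
d=\frac{nk}{m},\qquad \lambda=\max_{r\ne r'}|r\cap r'| .
$$
Pools may have different sizes, and $d$ is their average size. In a BIBD all overlaps equal $\lambda$, and every pool has size $d=\lambda(m-1)/(k-1)$. A *Steiner system* is a BIBD with $\lambda=1$.

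The labels $X_i\in\{0,1\}$ are independent, with $P(X_i=1)=p\in(0,1)$. Write $z=p/(1-p)$ and $Z_r=\max_{i\in r}X_i$. Given $X$, the readings $s_r$ are independent, and $s_r$ has distribution $f_{Z_r}$ on a finite set of levels. We treat two kinds of test.

- The test is *noiseless* if $s_r=Z_r$.
- The test has *fixed noise* if $f_0\neq f_1$ are strictly positive and do not depend on the design.

An observation $s=(s_r)$ is *possible* if it has positive probability. Our target is $q_i=P(X_i=1\mid s)$.

Limits are taken along an arbitrary sequence of designs with $m\to\infty$. The main condition is that, for a fixed $\varepsilon>0$,
$$
3\le k\le m^{o(1)},\qquad \lambda\le m^{-\varepsilon}\sqrt d. \tag{1}
$$
Since $\lambda\ge1$ and $d\le\lambda m$, condition (1) implies $m^{2\varepsilon}\le d\le m^2$. Thus a polynomial in $n$ is also bounded by a polynomial in $m$.

## 3. Loopy Belief Propagation and Its Worst-Case Bias

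A fixed point of loopy BP is a solution of
$$
y_{i\to r}=z\prod_{r'\in\partial i\setminus\{r\}}R_{r'\to i},\qquad
R_{r\to i}=\frac{f_1(s_r)}{f_1(s_r)(1-Q_{r\to i})+f_0(s_r)Q_{r\to i}}, \tag{2}
$$
where $Q_{r\to i}=\prod_{j\in r\setminus\{i\}}(1+y_{j\to r})^{-1}$. The estimate $\bar q_i$ is the probability whose odds are $z\prod_{r\in\partial i}R_{r\to i}$. In the notation of Kanamori et al. (2010), $\xi_{ri}=\log R_{r\to i}$.

For noiseless tests, a clone that lies in no negative pool is a *candidate*. The other clones have $q_i=\bar q_i=0$. Equations (2) are imposed on candidates and positive pools only, where they read $R=1/(1-Q)\in[1,\infty]$. If a clone is the only candidate in a positive pool, it receives $R=\infty$. Its other pools then send $R=1$ to all other clones.

For both kinds of test a fixed point exists, by Brouwer's theorem. We define
$$
\operatorname{Bias}(\mathcal G)=\max_{s\text{ possible}}\ \min_{\text{fixed points}}\ \max_i\,|q_i-\bar q_i| .
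$$
BP is thus credited with its most favorable fixed point. A lower bound on this quantity applies to every update schedule, and to the concave-convex procedure used by Kanamori et al.

We also need a notion that covers all efficient corrections. An *$\eta$-estimator* is a Boolean circuit that maps $(s,i)$ to a number within $\eta$ of $q_i$, for every possible $s$. The circuit may depend arbitrarily on the design, the prior and the noise. The constant $1/2$ is a $\frac12$-estimator.

A sequence of designs is *intractable* if the existence of polynomial-size $\eta$-estimators, for some fixed $\eta<1/2$, implies $\mathrm{NP}\subseteq\mathrm{P/poly}$. In statements about estimators, we assume that each $m$ in the sequence is at most a fixed power of the preceding one. Randomized algorithms with bounded error probability can be turned into circuits (Adleman, 1978). So intractability covers MCMC runs of polynomial length, as well as any polynomial-time combination of BP and bias correction.

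## 4. Relation between Overlap and Worst-Case Bias

We begin with noiseless tests, where no balance is required.

**Theorem 1.** *Suppose that the tests are noiseless, (1) holds and $p\le m^{-\varepsilon}$.*

*(i) For large $m$ there are a possible observation and two clones $i,j$ such that BP has exactly one fixed point, and*
$$
q_i\to1,\quad \bar q_i\to0,\qquad q_j\to0,\quad \bar q_j\to1 .
$$
*In particular, $\operatorname{Bias}(\mathcal G)\to1$.*

*(ii) The sequence of designs is intractable.*

*For BIBDs with fixed $k\ge3$, part (i) holds under the weaker conditions $\lambda=o(\sqrt d)$ and $p\to0$.*

The proof is in Appendix B.

For fixed noise, put
$$
a=\min_s\frac{f_1(s)}{f_0(s)}<1<b=\max_s\frac{f_1(s)}{f_0(s)} .
$$
The odds of $q_i$ and of $\bar q_i$ never exceed $zb^k$. If $pb^k\to0$, the bias therefore tends to zero, but no observation can point to any clone. The next theorem treats the opposite case.

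**Theorem 2.** *Suppose that the noise is fixed. Let the designs be BIBDs satisfying (1) in which any two clones share a bounded number of pools. Assume $dp=O(1)$ and $pb^k\to\infty$.*

*(i) There are an observation and a clone $i$ such that $q_i\to0$, while $\bar q_i\to1$ uniformly over all fixed points. In particular, $\operatorname{Bias}(\mathcal G)\to1$.*

*(ii) The sequence of designs is intractable.*

The proof is in Appendix C. In a Steiner system two clones share at most one pool. Also, all $B_{rsi}$ vanish there, by Theorem 1 of Kanamori et al. (2010). Their corrected estimator then equals $\bar q_i$, so its worst-case error tends to one as well.

**Example 1.** For the four-level noise of Knill et al. (1996), used by Kanamori et al., we have $b=0.27/0.035>7$. Let $k$ run through the odd primes. Take as pools the points, and as blocks the lines, of the affine space of dimension $\lfloor k/\log k\rfloor$ over $\mathbb F_k$. This is a Steiner system with $m\le e^k$ and $k\sim\log m$. For $p=1/d$ we get $pb^k\ge(b/e)^k\to\infty$, so Theorem 2 applies.

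We next show that the square root in (1) cannot be improved.

**Theorem 3.** *Suppose that the tests are noiseless and $p\to0$.*

*(i) The BIBD whose blocks are all triples of pools has $\lambda<\sqrt{2d}$ and $\operatorname{Bias}(\mathcal G)\le1/6+o(1)$.*

*(ii) For every fixed $k\ge3$ and all large $m\equiv1\pmod{(k-1)(k-2)}$, there is a BIBD with block size $k$ and $\lambda\le\sqrt{2kd}$, such that these designs have polynomial-size $\eta$-estimators for every fixed $\eta>0$.*

Among BIBDs with $k=3$ on $m$ pools, the design with the largest possible overlap, $m-2$, thus has worst-case bias at most $1/6+o(1)$. Every one with overlap $o(m)$ has worst-case bias $1-o(1)$.

*Proof.* Let $S$ be the set of positive pools. A *cover* is a set $\mathcal A$ of candidates whose blocks have union $S$. The posterior gives it weight $z^{|\mathcal A|}$. A pool of $i\in\mathcal A$ is *private* if it contains no other member of $\mathcal A$. Given that the other positive clones cover $S$, a candidate is positive with probability $p$. Hence
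$$
P(i\text{ is positive and has no private pool}\mid s)\le p. \tag{3}
$$

(i) Here $\lambda=m-2$ and $2d=(m-1)(m-2)$. BP is exact if $|S|\in\{0,3\}$. Let $h=|S|\ge4$. Each positive pool contains $D=\binom{h-1}2$ candidates. There is a symmetric fixed point, given by $y=zR^2$ and $R=1/(1-(1+y)^{-(D-1)})$. It satisfies
$$
\frac1{D-1}\le yR\le\frac1{D-1}+y,\qquad y^3\le z(1+y)^2 .
$$
The second inequality gives $y\le(4z)^{1/3}$ when $z<1/4$. The odds of $\bar q_i$ are $yR$, so $\bar q_i=1/D+o(1)$ uniformly in $h$.

By symmetry all candidates have the same $q_i$, and $q_i\ge1/D$. In a cover, choose one private pool from each member that has one. Any such member has two further pools, and these are not chosen. So at most $h-2$ members have a private pool. By (3),
$$
0\le q_i-\frac1D\le p+\frac6{h(h-1)}-\frac1D .
$$
Apart from $p$, the right side equals $1/6$, $2/15$ and $1/10$ for $h=4,5,6$, and is below $1/7$ for $h\ge7$.

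(ii) For $k=3$, use the design of (i). The posterior of a candidate depends only on $|S|$ and can be stored in a table.

For $k\ge4$, take a Steiner system with block size $k-1$ on the $m$ pools, and call its blocks *lines*. It exists for all large $m$ in the stated class (Wilson, 1975). Create a clone $(B,x)$ with block $B\cup\{x\}$ for each line $B$ and each pool $x\notin B$. Two lines span at least $2k-3>k$ pools, so these blocks are distinct. Every overlap equals
$$
\lambda=(m-k+1)+2\Big(\frac{m-1}{k-2}-1\Big)=\frac{k(m-k+1)}{k-2}.
$$
The design is therefore a BIBD, and $\lambda^2/d=\lambda(k-1)/(m-1)\le2k$.

Let $T$ be the number of lines inside $S$, suppose $|S|>k$, and fix a candidate $i=(B,x)$. We divide the covers in which $i$ has a private pool into three classes. For each class we give a switching that preserves the size of a cover, and hence its weight.

1. *The pool $x$ is not private.* Then a pool of $B$ is private. Replace $x$ by any pool of $S\setminus B$. The new clone is the only member with line $B$, so the original cover can be recovered. This class has probability at most $1/(|S|-k+1)$.

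2. *Only $x$ is private.* For each line inside $S$, fix a candidate with that line whose block contains $x$. Replace $i$ by any of these $T$ candidates. The new clone is the only member covering $x$. This class has probability at most $1/T$.

3. *Both $x$ and a pool of $B$ are private.* Choose another member $(B',x')$, in at least $|S|/k-1$ ways. Replace the two members by $(B',x)$ and $(B,x'')$. Here $x''=x'$ if $x'\notin B$, and otherwise $x''$ is a fixed pool of $B'\setminus B$. The union is unchanged. The new members are the only one covering $x$ and the only one with line $B$. Since $x'\in B\cup\{x''\}$, each result arises in at most $k$ ways. This class has probability at most $k^2/(|S|-k)$.

Together with (3), this gives
$$
q_i\le p+\frac1T+\frac{k^2+1}{|S|-k}.
$$
Since $T\le|S|^2$, there is a constant $T_0=T_0(k,\eta)$ such that, for large $m$, the output $0$ has error at most $\eta$ whenever $T>T_0$.

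If $T\le T_0$, then $q_i$ depends only on $|S|$ and on the isomorphism type of the lines inside $S$, with $B$ and $x$ marked. There are boundedly many types, so a table with $O(m)$ entries suffices. ∎

## 5. Patterns Contained in Every Pooling Design

An observation can switch off a pool, but it cannot remove a single unwanted clone. We therefore need copies of a prescribed configuration that the other blocks barely meet.

A *pattern* is a finite set of points with a family of $k$-subsets, again called blocks. We use the following terms.

- A *pendant block* consists of one old point and $k-1$ new points.
- A *forest* is built by repeatedly adding an isolated point or a pendant block. Its construction can be started from any of its points or blocks.
- A *link of length $L$* joins two old points $u_0,u_L$, which may coincide. It consists of blocks $B_1,\dots,B_L$, where $B_h$ contains $u_{h-1}$, $u_h$ and $k-2$ points of its own. All points except $u_0,u_L$ are new.
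- An *$L$-pattern*, $L\ge3$, is built in three stages: a forest, then links of length $L$ between points of the forest, then pendant blocks at points of the first two stages.

Two blocks of an $L$-pattern share at most one point.

A *faithful copy* is an injection from the points to the pools with two properties. It maps blocks to blocks. Also, any three points whose images lie in a block of the design lie in a block of the pattern.

Let $S$ be the image, and call a clone *outside* if it is not in the copy. Two overlapping triples that share two points cannot lie in different blocks of the pattern. Hence
$$
\text{for an outside clone }j,\ \text{ either }|\partial j\cap S|\le2\ \text{ or }\ \partial j\cap S\text{ lies in one block of the copy.} \tag{4}
$$
In particular, no outside block is contained in $S$.

We find faithful copies by a random walk. Jiang et al. (2021) used mixing in an expanding subgraph to find subdivisions in graphs. The maximization in Lemma 1 is a standard way to obtain expansion; see Tomon (2022).

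Given a set $\mathcal C$ of clones, put $\deg r=|r\cap\mathcal C|$. On the pools of positive degree, define
$$
P(r,r')=\frac{|r\cap r'\cap\mathcal C|}{(k-1)\deg r}\quad(r'\ne r),\qquad P(r,r)=0,\qquad \pi(r)=\frac{\deg r}{k|\mathcal C|}.
$$
The chain $P$ is reversible with respect to $\pi$.

**Lemma 1.** *Every design has a nonempty set $\mathcal C$ and an integer $\ell=O(k^2\log^3m)$ such that all positive degrees are at least $d/(3k)$, and*
$$
\frac12\le\frac{P^h(r,r')}{\pi(r')}\le\frac32\qquad\text{for all }r,r'\text{ and }h\ge\ell. \tag{5}
$$
*For a BIBD one can take all clones and $\ell=2$.*

*Proof.* In a BIBD, $P(r,r')=1/(m-1)$ for $r\ne r'$. The ratio in (5) then differs from one by at most $(m-1)^{1-h}$.

In general, let $\nu(W)$ count the blocks inside a set $W$ of pools. Put $\alpha=1/\log m$, and choose a nonempty $U$ maximizing $\nu(U)/|U|^{1+\alpha}$. Let $\mathcal C$ consist of the clones whose blocks lie in $U$. Then
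$$
\delta:=\frac{\nu(U)}{|U|}\ge\frac{n}{m^{1+\alpha}}\ge\frac d{3k},\qquad
\nu(W)\le\delta|W|\Big(\frac{|W|}{|U|}\Big)^{\alpha}\quad(W\subseteq U).
$$
The number of blocks of $\mathcal C$ that meet $W$ is $t(W)=\nu(U)-\nu(U\setminus W)\ge\delta|W|$. Taking $|W|=1$ gives the degree bound.

If $|W|\le|U|/2$, then $\nu(W)\le2^{-\alpha}t(W)$. So at least $(1-2^{-\alpha})t(W)$ blocks meet both $W$ and $U\setminus W$. Each contributes at least $1/(k|\mathcal C|)$ to the stationary flow across the cut, whereas $\pi(W)\le t(W)/|\mathcal C|$. Every cut has a side of at most $|U|/2$ pools. The conductance is therefore at least $\Phi=(1-2^{-\alpha})/k$.

By Cheeger's inequality (Sinclair and Jerrum, 1989), the second eigenvalue of $P$ is at most $1-\Phi^2/2$. The matrix $(k-1)P+I$ is a positive diagonal matrix times a Gram matrix, so all eigenvalues of $P$ are at least $-1/2$. Also $\min\pi\ge1/(km)$. The spectral decomposition now gives
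$$
|P^h(r,r')/\pi(r')-1|\le km\,(1-\Phi^2/2)^h,
$$
which proves (5). ∎

**Lemma 2.** *Let $L\ge4\ell+3$. An $L$-pattern with $V$ points has a faithful copy whenever*
$$
27\,kV^3\lambda^2\le d. \tag{6}
$$
*Given $\mathcal C$, such a copy can be found in randomized polynomial time.*

*Proof.* Let $\phi$ map the points to pools of positive degree. Put $\mu(\phi|_B)=1/(k!\,|\mathcal C|)$ if $\phi$ maps $B$ onto a block of $\mathcal C$, and $\mu(\phi|_B)=0$ otherwise. For a pattern $F$, define
$$
w_F(\phi)=\prod_{x}\pi(\phi x)\prod_{B}\frac{\mu(\phi|_B)}{\prod_{x\in B}\pi(\phi x)} .
$$
For a forest, $w_F$ is a probability distribution, and it can be sampled along any order of construction. An isolated point is drawn from $\pi$. A pendant block at $x$ is mapped, in uniformly random order, onto a uniformly chosen block of $\mathcal C$ through $\phi x$.

Adding a link of length $h$ from $u$ to $v$ multiplies $w_F$ by a factor whose sum over the images of the new points is
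$$
P^h(\phi u,\phi v)/\pi(\phi v). \tag{7}
$$
We sample the forest first. Next we sample each link independently, with probability proportional to its factor. Finally we sample the pendant blocks of the last stage.

The map is a faithful copy unless one of the following occurs:

(a) two given points have the same image;

(b) three given points, not in a common block of the pattern, have distinct images lying in a block of the design, whether or not that block belongs to $\mathcal C$.

There are at most $\binom V2+\binom V3\le V^3/6$ such events.

*The case of a forest.* All entries of $P$ are at most $\beta=3k\lambda/((k-1)d)$, and so are all entries of $\pi=\pi P$. Given the earlier steps, a new point therefore takes any specified value with probability at most $\beta$. Starting the construction at one of the two points bounds the probability of (a) by $\beta$.

For (b), we choose an order in which one of the three points is created in a later step than both others. Start at one of them, say $x$. If the other two are created together, by a block $B$, then $x\notin B$, and we start with $B$ instead. Two distinct pools lie in at most $\lambda$ blocks, so at most $\lambda(k-2)$ values are forbidden for the last point. Both events thus have probability at most $3k\lambda^2/d$.

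*The general case.* Fix an event. Discard the links and last-stage blocks on which it does not depend. The remaining pattern $F'$ has at most three links. By (5) and (7), the distribution of $\phi$ on $F'$ is at most $2^3w_{F'}$.

In each remaining link, mark at most three blocks, so that they contain the points of the event in that link and the attachment points of the remaining last-stage blocks. Since $L\ge4\ell+3$, the link contains $\ell$ consecutive unmarked blocks. Regard them as a link of length $\ell$, and sum over its new points. This removes these blocks at the cost of a factor at most $3/2$. After this is done in every link, a forest remains.

Each event therefore has probability at most $27\cdot3k\lambda^2/d$. By (6), their union has probability at most $1/2$. Links can be sampled step by step using powers of $P$, with negligible rounding error. Faithfulness can be checked directly. ∎

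## 6. Concluding Remarks

A small overlap makes the leading term of the bias small. Lemma 2 shows that it also forces the design to contain faithful copies of all sufficiently small patterns with long links. An observation can isolate such a copy, and the resulting error is invisible to the leading term. Under the conditions of Theorem 1 or 2, no polynomial-time correction of any order improves on the worst-case error $1/2$ by a constant, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

The observations we construct are atypical, and the results are asymptotic. They do not conflict with the good average performance reported by Kanamori et al. (2010). They show that an accuracy theorem for such designs must restrict the observations or use their distribution.

Two questions remain open. For $k\ge4$ we have located the overlap threshold for intractability, but we do not know whether the bias of BP itself can stay away from one at $\lambda=O(\sqrt d)$. Under fixed noise our proof needs links of bounded length, so Theorem 2 does not cover all designs satisfying (1).

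## Appendix A. From Marginals to Independent Sets

Let $H$ be a 3-regular graph on $N$ vertices. For a vertex set $W$, define
$$
\mu_W(\sigma)=\frac{w^{|\sigma|}\gamma^{e(\sigma)}}{Z(W)},\qquad\sigma\subseteq W,
$$
where $e(\sigma)$ counts the edges inside $\sigma$ and $Z(W)$ normalizes. The next lemma combines the variable-by-variable argument of Dagum and Luby (1993) with the familiar use of large activities, as in Luby and Vigoda (1999).

**Lemma 3.** *Let $w>1$, $w\gamma\le1$ and $0<\zeta<1/2$. Suppose that every $\mu_W(v\in\sigma)$ can be estimated within $1/2-\zeta$. Then at most $N$ estimates yield an independent set $I$ with*
$$
|I|\ge\Big(1-\frac{4\log(8/\zeta)}{\log w}\Big)\alpha(H),
$$
*where $\alpha(H)$ is the independence number.*

*Proof.* Start with all vertices in $W$, and repeatedly pick $v\in W$.

If the estimate is below $1/2$, delete $v$. In this case $Z(W\setminus\{v\})/Z(W)=\mu_W(v\notin\sigma)\ge\zeta$.

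Otherwise put $v$ into $I$, and delete $v$ and its neighbors, leaving $W'$. Since $\gamma\le1$,
$$
\zeta\le\mu_W(v\in\sigma)\le w(1+w\gamma)^3\frac{Z(W')}{Z(W)}\le8w\,\frac{Z(W')}{Z(W)} .
$$
Multiplying over all steps gives $w^{\alpha(H)}\le Z(V(H))\le(8/\zeta)^Nw^{|I|}$. Finally, $\alpha(H)\ge N/4$. ∎

There is a constant $\varepsilon_0>0$ such that finding an independent set of size at least $(1-\varepsilon_0)\alpha(H)$ in a 3-regular graph is NP-hard (Chlebík and Chlebíková, 2006). To prove intractability, it therefore suffices to establish the following property.

**(R)** *There is $c>0$ such that the following holds for every constant $w_*>1$ and all large $m$. For each $H$ with $N\le m^c$, one can assign a clone to each vertex and a possible observation to each $W$. The posterior of the clone of $v\in W$, or its complement, equals $\mu_W(v\in\sigma)+o(1)$ uniformly. Here $w\ge w_*$ and $w\gamma\le1$, and $w,\gamma$ do not depend on $W$. The assignment is computable in randomized polynomial time, with polynomial advice independent of $H$.*

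Indeed, given $N$, the sequence contains a design with $N^{1/c}\le m\le N^{O(1)}$. Apply Lemma 3 to an $\eta$-estimator for this design, with $\zeta=(1/2-\eta)/2$ and a sufficiently large $w_*$. Repeating the procedure and fixing the random bits gives polynomial-size circuits for the NP-hard problem.

## Appendix B. Proof of Theorem 1

### B.1. Choice of the observation

Let $F$ consist of a forest and links, with no isolated points. Attach one pendant block at every point, and take a faithful copy of the enlarged pattern. Choose any set of points of $F$ to be *active*. Declare positive the pools of $F$ and of the pendant blocks at inactive points. Declare all other pools negative.

By (4), the candidates are exactly the blocks of $F$ and the pendant blocks at inactive points. They cover the positive pools, so the observation is possible. Each of these pendant blocks is the only candidate in one of its pools, and is forced to be positive.

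The posterior on the blocks of $F$ is therefore the prior conditioned on covering every active point. In BP, the inactive points send $R=1$ to the blocks of $F$.

Let $\Gamma_N$ be the total weight of binary strings of length $N$ with no two consecutive zeros, where each one has weight $z$. Then $\Gamma_N=\sum_g\binom{g+1}{N-g}z^g$. The term $g'$ places after the first nonzero term is at most $((N+1)^2z)^{g'}$ times that term. If $h^2z\to0$, it follows that
$$
\Gamma_{2h}\sim(h+1)z^h,\qquad\Gamma_{2h+1}\sim z^h. \tag{8}
$$

### B.2. The bias

Put $L=4\ell+3=2h+1$. Let $F$ consist of:

- a block $i$ with two distinguished points $u,v$;
- a block $j$ pendant at $v$, with a distinguished new point $v'$;
- $t$ blocks pendant at $v'$;
- a link of length $L$ from $u$ to itself.

The active points are $v$, $v'$ and $u=u_0,u_1,\dots,u_{L-1}$. The enlarged pattern has $V\le k^2(L+t+2)$ points.

Choose $t$ so that $t/L\to\infty$, $t^2z\to0$ and (6) holds. Under (1) and $p\le m^{-\varepsilon}$, we can take $t=\lceil L\log m\rceil=m^{o(1)}$. For BIBDs under the weaker conditions, $L=11$, and we let $t$ grow slowly enough. Write
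$$
p_t=1-(1-p)^t,\qquad x=z+p_t\sim tz.
$$

*The posterior.* Sum over $j$ and the $t$ blocks at $v'$, and divide by $(1+z)^t$. Including the weight of $i$, the result is $zx$ when $X_i=1$ and $z$ when $X_i=0$.

When $X_i=1$, the link has weight $\Gamma_L$. When $X_i=0$, one of its end blocks must be positive, so its weight is at most $2z\Gamma_{L-1}$. By (8),
$$
\frac{q_i}{1-q_i}\ge\frac{x\Gamma_L}{2z\Gamma_{L-1}}\sim\frac t{L+1}\to\infty,
\qquad q_j=(1-q_i)+q_i\frac zx\to0 .
$$

*The fixed point.* Equations (2) give $y_{j\to v}=z/p_t$ and $y_{i\to u}=x$. Along the link, each step applies the decreasing map $g(y)=z(1+1/y)$. The message $y$ arriving at $u$ from either end of the link thus satisfies
$$
y=g^{\circ L}(x+y+xy).
$$
Since $L$ is odd, the right side decreases in $y$. The solution is unique and the same in both directions, and it determines all other messages.

We have $g(g(Y))=z+Y/(1+Y)\le z+Y$ and $g(Y)\ge z/Y$. Hence $y\ge z/(x+y+xy+hz)$. For large $m$ we have $x+hz\le\sqrt z\le1$. This gives $y(\sqrt z+2y)\ge z$, and so $y\ge\sqrt z/2$. Therefore
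$$
\frac{\bar q_i}{1-\bar q_i}=\frac{x}{1-(1+y)^{-2}}\le x\Big(1+\frac1y\Big)=O(t\sqrt z)\to0 .
$$
The only candidates in $v$ are $i$ and $j$. By (2), the product of their BP odds is $(1+y_{i\to v})(1+y_{j\to v})\ge1$. Thus $\bar q_j\to1$, which proves (i).

### B.3. Intractability

Let $N\le m^{\varepsilon/2}$ and $L=4\ell+4=2h$. Take disjoint blocks, one for each vertex of $H$, each with three distinguished points called ports. For each edge of $H$, join ports of its two ends by a link of length $L$, using every port once. The enlarged pattern has $V=O(k^2NL)$ points, so (6) holds for large $m$.

Given $W$, make active the points $u_1,\dots,u_{L-1}$ of every link and the ports of the vertices in $W$. Put $\sigma=\{v\in W:X_v=0\}$. A link with zero, one or two ends in $\sigma$ has weight $\Gamma_L$, $z\Gamma_{L-1}$ or $z^2\Gamma_{L-2}$, respectively. So $\sigma$ has exactly the distribution $\mu_W$, with
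$$
w=\frac1z\Big(\frac{z\Gamma_{L-1}}{\Gamma_L}\Big)^3\sim\frac1{(h+1)^3z},\qquad
\gamma=\frac{\Gamma_L\Gamma_{L-2}}{\Gamma_{L-1}^2}\sim h(h+1)z .
$$
Then $w\to\infty$ and $w\gamma\le1/4+o(1)$. This proves (R), with the design, $\mathcal C$ and $\ell$ as advice. ∎

## Appendix C. Proof of Theorem 2

Put $\Lambda_r=f_1(s_r)/f_0(s_r)$. We use only two readings: *low*, with $\Lambda_r=a$, and *high*, with $\Lambda_r=b$. The posterior weight of a labeling $x$ is $z^{|x|}\prod_{r:Z_r=1}\Lambda_r$. The assumptions $pb^k\to\infty$ and $dp=O(1)$, together with (1), imply $k=\Omega(\log m)$.

### C.1. The outside clones

**Lemma 4.** *There is $c_1>0$ with the following property. Take a faithful copy on a set $S$ of $V$ pools, and let all other pools read low.*

*(a) Deleting the outside clones changes the joint posterior of the clones of the copy by $O(Vm^{-c_1})$ in total variation.*

*(b) At every fixed point and for every $r\in S$, the messages $y_{j\to r}$ from outside clones have sum $O(m^{-c_1})$.*

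*Proof.* Let $\kappa\ge2$ bound the number of pools shared by two clones. By (4), an outside clone has at most $\kappa$ pools in $S$. Put $y_0=zb^\kappa$, take a constant $C\ge dy_0$, and let $\theta=1-(1-a)e^{-C}<1$. Note that pools not in $S$ contain only outside clones.

(a) Given all other labels, an outside clone $j$ has odds at most $y_0a^{N_j}\le y_0$. Here $N_j$ counts its pools outside $S$ that contain no other positive clone. By sequential coupling, the outside labels are stochastically dominated by independent labels with odds $y_0$. Moreover, $a^{N_j}$ is an increasing function of those labels.

At most $k^2\lambda$ other clones share two or more pools with $j$. Under the independent law, the outside ones among them are all negative with probability at least $1-k^2\lambda y_0$. Given this, the pools of $j$ outside $S$ contribute to $N_j$ independently, each with probability at least $e^{-C}$. Hence
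$$
q_j\le y_0\big(k^2\lambda y_0+\theta^{k-\kappa}\big)=O(m^{-c_1}/d)
$$
for some $c_1>0$, by (1) and $k=\Omega(\log m)$.

At most $Vd$ outside clones meet $S$. Conditioned on all of them being negative, the copy has the posterior obtained by deletion. This proves (a).

(b) Each $R_{r\to j}$ lies between $1$ and $\Lambda_r$. So all messages from outside clones are at most $y_0$. For $r\notin S$ it follows that $Q_{r\to j}\ge e^{-C}$, and
$$
R_{r\to j}\le\frac a{a+(1-a)e^{-C}}\le\theta .
$$
For $r\in S$ we then have $y_{j\to r}\le y_0\theta^{k-\kappa}$. Sum over the at most $d$ outside clones in $r$. ∎

### C.2. A pairwise model

We use patterns in which every point lies in one or two blocks. A point in two blocks is a *joint*, and all joints read high. With the outside clones deleted, the posterior is proportional to
$$
\prod_iw_i^{x_i}\prod_{\text{joints }ij}J^{x_ix_j},\qquad w_i=z\prod_{r\in\partial i}\Lambda_r,\qquad J=1/b. \tag{9}
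$$

Suppose that a block has a bounded number $\Delta$ of joints. By choosing its other readings, we can give it any *activity* $w_i=zb^ha^{k-h}$ with $\Delta\le h\le k$. The largest value tends to infinity, and the smallest is at most $z$ for large $m$. For $\tau$ in any fixed compact subset of $(0,\infty)$, we can therefore arrange $w_i\in[\tau,\tau b/a]$.

Put $\Psi(y)=(1+Jy)/(1+y)$, a decreasing function. For the joint $r$ of $i$ and $j$, write $\tilde y_{i\to j}=b\,y_{i\to r}$. By Lemma 4(b), a non-joint pool sends $\Lambda_r$ to its clone, and this joint sends $b\Psi(\tilde y_{j\to i})$ to $i$, each up to a factor $1+O(m^{-c_1})$. Since $km^{-c_1}\to0$, every fixed point satisfies
$$
\tilde y_{i\to j}=(1+o(1))\,w_i\prod_{j'\sim i,\ j'\ne j}\Psi(\tilde y_{j'\to i}). \tag{10}
$$
The odds of $\bar q_i$ are given by the same expression with all neighbors included. Without the factor $1+o(1)$, these are the BP equations of (9).

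Give all blocks of all links a common activity $w_0\in[a/(2b),1/2]$. Summing over a link of length $L$ couples the labels of the blocks at its ends through the matrix
$$
\begin{pmatrix}M_0&M_1\\M_1&M_2\end{pmatrix}=K\big(\operatorname{diag}(1,w_0)K\big)^L,\qquad K=\begin{pmatrix}1&1\\1&J\end{pmatrix}.
$$
Since $J<1$, we have
$$
M_0>M_1>M_2>0,\qquad M_0M_2-M_1^2=(J-1)^{L+1}w_0^L. \tag{11}
$$
In BP for (9), a message $\tilde y$ entering one end of the link produces the factor $(M_1+M_2\tilde y)/(M_0+M_1\tilde y)$ at the other end. This way of analyzing a single loop follows Weiss (2000).

### C.3. The bias

Fix $t$. Take a block $i$ and $t$ blocks pendant at distinct points of $i$. In each pendant block, join two of the new points by a link of length $11$. Since $\ell=2$ and $V=O(tk)$, Lemma 2 gives a faithful copy for large $m$. Give every block except $i$ the activity $w_0$. Under (9), the odds of $i$ are
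$$
w_i\,\Psi(w_0M_2/M_0)^t. \tag{12}
$$

Consider any exact BP fixed point of (9), and one pendant block $j$. Put $\omega=w_0\Psi(\tilde y_{i\to j})\in[Jw_0,w_0]$. Each of the two factors that $j$ receives from its link satisfies $R=(M_1+M_2\omega R)/(M_0+M_1\omega R)$, that is,
$$
G(R):=M_1\omega R^2+(M_0-M_2\omega)R-M_1=0 .
$$
The function $G$ increases on $R>0$, so the two factors are equal. For $R_0=\sqrt{M_2/M_0}$, equation (11) with $L=11$ gives
$$
G(R_0)=(M_0-M_2\omega)(R_0-M_1/M_0)>0 .
$$
Hence $R<R_0$. The pair $(w_0,\omega)$ ranges over a compact set. So there is $\zeta_1>0$, depending only on the noise, such that the factor sent from $j$ to $i$ satisfies
$$
\Psi(w_0R^2)\ge(1+\zeta_1)\,\Psi(w_0M_2/M_0).
$$
The BP odds of $i$ therefore exceed (12) by a factor of at least $(1+\zeta_1)^t$.

Put $\tau=(1+\zeta_1)^{-t/2}$, and choose $w_i$ so that (12) lies in $[\tau,\tau b/a]$. By Lemma 4(a), $\limsup q_i\le\tau b/a$.

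Now take any sequence of fixed points of the full design. For fixed $t$, the activities and the messages in (10) lie in a compact set, and every limit point is an exact fixed point of a model (9). The lower limit of the BP odds of $i$ is thus at least $1/\tau$. Letting $t$ grow slowly enough proves (i).

### C.4. Intractability

Use links of length $12$. By (11) and compactness, $\gamma_0:=M_0M_2/M_1^2\le1-\zeta_2$, where $\zeta_2>0$ depends only on the noise. Given $w_*$, fix $t$ with $w_*(b/a)(1-\zeta_2)^t\le1$.

Let $N\le m^c$, where $c=\min(c_1,\varepsilon)/2$. Take disjoint blocks for the vertices of $H$. Represent each edge by $t$ links, with all end points distinct. Then $V=O(Nk)$, and (6) holds for large $m$.

Given $W$, give its vertices a common activity $w_1$ such that
$$
w:=w_1(M_1/M_0)^{3t}\in[w_*,\,w_*b/a].
$$
Give the other vertices their smallest activity. Since $J<1$, each of them is positive under (9) with probability at most $z$. Conditioned on all of them being negative, the set of positive vertices has distribution $\mu_W$ with $\gamma=\gamma_0^t$. Our choice of $t$ gives $w\gamma\le1$.

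By Lemma 4(a), the total error is $O(Nz+Vm^{-c_1})=o(1)$. The advice consists of the design and the numbers of high readings that define $w_0$ and $w_1$. This proves (R). ∎
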